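\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{them}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\bd}{\operatorname{bd}}

\begin{document}

\title[Second-order Optimality Conditions without Compactness]{Second-order Optimality Conditions without Compactness for Paraconcave Subanalytic Functions in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an infinite-dimensional Hilbert space, second-order conditions that are checked one direction at a time need not imply quadratic growth. We prove that they do for continuous paraconcave functions that are subanalytic, meaning that the graph is described by finitely many analytic functions and finitely many quantifiers over a compact interval. Wherever such a function has a proximal subgradient, it has a second-order expansion whose remainder is $O(\|h\|^{2+\theta})$ uniformly in the direction. Its strict local minimizers of order two are therefore characterized by the second-order lower Dini-directional derivative, by the second-order mixed graphical derivative, and by a test along lines. No Legendre, Fredholm or epi-differentiability assumption is made. The main tool is a theorem on the boundaries of subanalytic sets in arbitrary Banach spaces, where curve selection and uniform finiteness both fail. Examples show that analytic data cannot be replaced by $C^\infty$ data, nor paraconcavity by paraconvexity.
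\end{abstract}

\maketitle

\section{Introduction}

Variational analysis offers several second-order derivatives of a nonsmooth function, and one of their main uses is to recognize strict local minimizers of order two, that is, points of quadratic growth (cf. \cite{BS,RW,St}). These derivatives are computed one direction at a time, while quadratic growth is an estimate on a whole neighborhood. In a finite-dimensional space the compactness of the unit sphere leads from the former to the latter. This paper is concerned with what can take the place of that compactness in a Hilbert space.

Eberhard and Wenczel \cite{EW} compared three kinds of second-order optimality conditions in $\R^n$, expressed by a directional derivative, a graphical derivative and a coderivative, and gave paraconcave functions a central role. Wei and Yao \cite{WY} carried the three conditions over to Hilbert spaces. For paraconcave functions that are twice epi-differentiable in the sense of Mosco, and under qualification conditions, they proved that the conditions are equivalent and that they are necessary for a strict local minimizer of order two. They also showed by an extended real-valued example that the directional condition is not sufficient. Their characterization \cite[Theorem 5.1]{WY} therefore asks that the condition hold uniformly over the sphere. The question remains for which functions this uniformity can be proved instead of assumed.

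For problems with finitely many $C^2$ constraints the answer is classical \cite{Io}. In more general problems one usually imposes a Legendre condition \cite{BS} or the nondegeneracy condition of Christof and Wachsmuth \cite{CW}, in order to control weakly null sequences of directions. Paraconcavity alone gives no such control. Following the work of Borwein and Noll \cite{BN}, Wang \cite{Wa} recently proved that a continuous convex function on a separable Hilbert space has directional second-order expansions on a dense set. Yet even a $C^{1,1}$ convex function may be nowhere twice Fr\'echet differentiable \cite{DE}.

In finite dimensions much is gained by assuming that the data are semialgebraic or subanalytic. Bolte, Daniilidis and Lewis \cite{BDL} proved that Lipschitz functions of this type are semismooth. Drusvyatskiy and Ioffe \cite{DI} proved that, at a local minimizer of a semialgebraic function, quadratic growth is equivalent to strong metric subregularity of the subdifferential; see \cite{CHNT,DMN} for related results. The finiteness and curve selection theorems behind this approach are false in infinite dimensions (see Remark 2.1). There, analyticity has mostly been exploited after a Fredholm reduction to finitely many variables, as in \cite{Ch}.

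We show that no reduction of this kind is needed. Let $f$ be continuous and paraconcave around $\bar x$, and subanalytic at $\bar x$ in the sense of Definition 2.1. If $p$ is a proximal subgradient of $f$ at $\bar x$, then for some $\theta>0$
$$
f(\bar x+h)=f(\bar x)+\langle p,h\rangle+\tfrac12f_-''(\bar x,p,h)+O(\|h\|^{2+\theta})
$$
(Theorem 4.2). It follows that, for these functions, each of the first two conditions of \cite{WY} is necessary and sufficient for a strict local minimizer of order two. So is the third, when the coderivative has dense domain. The equivalence of Drusvyatskiy and Ioffe also holds for them in every Hilbert space (Theorem 5.1). Subanalytic functions include the optimal values of analytic minimization and min-max problems with a parameter in the Hilbert space and finitely many bounded decision variables. The restriction to finitely many decision variables is essential. Example 5.1 shows this, and it also shows that the converse of \cite[Theorem 5.2]{WY} is false under the hypotheses of that theorem.

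The proof is geometric and works in any Banach space. We cover the boundary of a subanalytic set, locally, by finitely many projections of analytic sets whose codimension exceeds the number of variables projected out. We then substitute $x=\bar x+sh$ and apply this at $(s,h)=(0,0)$. A neighborhood of that single point contains a multiple of every direction, and this is the source of the uniformity. Several ingredients are borrowed. The local algebra belongs to Ramis' theory of complex analytic sets of finite codimension \cite{Ra}. The maximization in Proposition 3.3 is a form of fiber cutting (cf. \cite{BM}), the count of equations against auxiliary variables follows the idea of Hrushovski's predimension \cite{Hr}, and the measure estimate uses Yomdin's method of Taylor approximation \cite{YC}.

Section 2 fixes the notation and defines subanalytic sets. Section 3 contains the results on their boundaries. In Section 4 we derive the uniform expansion and relate the three second-order derivatives to it. Section 5 treats strict local minimizers of order two and gives the counterexamples, and Section 6 concludes.

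\section{Preliminaries}

Throughout, $H$ is a real Hilbert space with unit sphere $S_H$, and $X$ is a real Banach space. Neither is assumed separable. We write $B(x,\delta)$ for an open ball, $\bd S$ for the boundary of a set $S$, and $\stackrel{w}\longrightarrow$ for weak convergence.

Let $f$ be real-valued and continuous near $\bar x\in H$. The {\it proximal subdifferential} $\partial_pf(\bar x)$ consists of the $p\in H$ for which there is $c>0$ with
$$
f(\bar x+h)\geq f(\bar x)+\langle p,h\rangle-c\|h\|^2\quad\text{for all small } h.
$$
The {\it limiting subdifferential} $\partial f(\bar x)$ consists of the weak limits of sequences $p_n\in\partial_pf(x_n)$ with $x_n\to\bar x$. We use two standard facts from \cite{CLSW}: $\partial_pf$ is nonempty on a dense set, and $\partial(f_1+f_2)\subset\partial f_1+\partial f_2$ when one summand is Lipschitz. We call $f$ {\it paraconcave around} $\bar x$ if $f-c\|\cdot\|^2$ is concave on a ball about $\bar x$ for some $c>0$, and {\it paraconvex} if $-f$ is paraconcave.

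We recall the three derivatives studied in \cite{WY}. Let $p\in\partial_pf(\bar x)$. The {\it second-order lower Dini-directional derivative} is
$$
f_-''(\bar x,p,h):=\liminf_{h'\to h,\ t\downarrow0}\frac{f(\bar x+th')-f(\bar x)-t\langle p,h'\rangle}{\frac12t^2}.
$$
The {\it second-order mixed graphical derivative} $D_M^2f(\bar x,p)(h)$ is the set of $z\in H$ for which there are $t_n\downarrow0$, $h_n\to h$ and $z_n\stackrel{w}\longrightarrow z$ with $p+t_nz_n\in\partial_pf(\bar x+t_nh_n)$. The {\it second-order mixed proximal subdifferential} $\partial_M^2f(\bar x,p)(h)$ is the set of $z\in H$ such that
\begin{equation}\label{polar}
\langle z,y\rangle\leq\langle h,v\rangle\quad\text{for all } y\in H \text{ and } v\in D_M^2f(\bar x,p)(y).
\end{equation}

A mapping on an open subset of $X$ is {\it analytic} if near each point it is the sum of a uniformly convergent series of continuous homogeneous polynomials. It then has a bounded holomorphic extension to a small ball of the complexification, so each of its derivatives is bounded on a fixed smaller ball. The germs at $b\in X$ of real analytic functions form an integral domain $\cO_b(X)$.

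\medskip
\noindent{\bf Definition 2.1.} {\it A set $S\subset X$ is subanalytic at $b\in X$ if there are an $\R^m$-valued mapping $F$, analytic near $\{b\}\times[-1,1]^k$, a semialgebraic set $A\subset\R^m$ and quantifiers $Q_1,\dots,Q_k\in\{\exists,\forall\}$ such that, for all $x$ near $b$,
\begin{equation}\label{formula}
x\in S\iff Q_1t_1\in[-1,1]\ \cdots\ Q_kt_k\in[-1,1]:\ F(x,t_1,\dots,t_k)\in A.
\end{equation}
A real function $f$ is subanalytic at $\bar x$ if its graph is subanalytic at $(\bar x,f(\bar x))$.}
\medskip

These sets are stable under finite unions, complements and analytic preimages. In finite dimensions they are the usual subanalytic sets, by Gabrielov's theorem of the complement (cf. \cite{BM}).

\medskip
\noindent{\bf Example 2.1.} Let $T:=[-1,1]^k$, let $F_0,\dots,F_m$ be analytic near $\{\bar x\}\times T\subset H\times\R^k$, and suppose that
$$
f(x):=\min\{F_0(x,t):\ t\in T,\ F_j(x,t)\leq0\ \text{for } 1\leq j\leq m\}
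$$
is finite near $\bar x$. The equality $y=f(x)$ says that some feasible $t$ gives the value $y$ and that none gives less. Thus $f$ is subanalytic at $\bar x$, without any constraint qualification, and the same reasoning applies to iterated minima and maxima. If the constraints do not involve $x$, then $f$ is continuous and paraconcave around $\bar x$, because the first two derivatives of $F_0$ are bounded near $\{\bar x\}\times T$. Special cases are the squared distance to the image of $T$ under an analytic mapping into $H$, and the least eigenvalue of a symmetric matrix depending analytically on $x\in H$.

\medskip
\noindent{\bf Remark 2.1.} Let $(e_n)$ be the standard basis of $l^2$. The continuous polynomial
\begin{equation}\label{quartic}
\sum_{i<j}x_i^2x_j^2+\sum_nx_n^2\Big(x_n-\frac1n\Big)^2
\end{equation}
vanishes exactly on $\{0\}\cup\{e_n/n:n\geq1\}$, so the curve selection lemma fails. Uniform finiteness fails too: the number of simple zeros of $t\mapsto\sum_nx_n(t/2)^n$ in $[-1,1]$ is unbounded as $x$ ranges over any neighborhood of $0$ in $l^2$.
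\medskip

We need two known results. The first is the Weierstrass division theorem in Banach spaces \cite{Ra}. Its real form follows from the complex form by uniqueness.

\medskip
\noindent{\bf Theorem A.} {\it Let $X=\R v\oplus X'$ with $X'$ closed, and write $x=zv+x'$. Let $g\in\cO_0(X)$ be such that $z\mapsto g(zv)$ vanishes to finite order $m$ at $0$. Then each element of $\cO_0(X)$ is uniquely of the form $ag+\sum_{j<m}c_jz^j$ with $a\in\cO_0(X)$ and $c_j\in\cO_0(X')$.}
\medskip

The second is the entropy bound for semialgebraic sets \cite[Chapter 5]{YC}.

\medskip
\noindent{\bf Theorem B.} {\it Let $A\subset\R^n$ be semialgebraic of dimension at most $d$. For $0<\varepsilon\leq1$, the part of $A$ in any ball of radius $R$ can be covered by $C\varepsilon^{-d}$ balls of radius $\varepsilon$. Here $C$ depends only on $n$, $R$, and the number and degrees of the polynomials describing $A$.}

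\section{Boundaries of subanalytic sets in Banach spaces}

In this section we show that a one-parameter subanalytic family of sets stabilizes, at a uniform rate, outside a set of small measure (Theorem 3.2). The ring $\cO_b(X)$ is not Noetherian when $\dim X=\infty$, but only its prime ideals of finite rank will need to be understood.

\medskip
\noindent{\bf Definition 3.1.} {\it Let $\fp$ be a prime ideal of $\cO_b(X)$.

{\rm (i)} The rank $\rk\fp\in\{0,1,\dots,\infty\}$ is the supremum of the $n$ for which there are $G_1,\dots,G_n\in\fp$ and $v_1,\dots,v_n\in X$ with $\det(\partial_{v_i}G_j)\notin\fp$. When $n=\rk\fp<\infty$, any such $G=(G_1,\dots,G_n)$ is a defining system of $\fp$.

{\rm (ii)} Let $X=V\oplus X'$ with $\dim V=n$ and $X'$ closed, and write $x=(z,x')$, where $z_1,\dots,z_n$ are linear coordinates on $V$. An $n$-system along $V$ is a tuple $P=(P_1,\dots,P_n)$ in which $P_j=P_j(z_j;x')$ is a monic polynomial in $z_j$ with coefficients in $\cO_{b'}(X')$.}
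\medskip

The next proposition is a version of the local normalization in \cite{Ra}. We prove it in the form that we use.

\begin{pro}\label{algebra}
Let $\fp$ be a prime ideal of $\cO_b(X)$ and let $n\geq0$ be an integer.

{\rm (i)} One has $\rk\fp\geq n$ if and only if $\fp$ contains an $n$-system. If $s\in X^*$ satisfies $s(b)=0$ and $s\notin\fp$, this system can be chosen along a subspace of $\ker s$.

{\rm (ii)} Let $\rk\fp=n$, let $G$ be a defining system and let $P$ be an $n$-system in $\fp$. For each $g\in\fp$ there are $u\notin\fp$ and $\nu\geq1$ such that $ug\in(G_1,\dots,G_n)$ and $ug^\nu\in(P_1,\dots,P_n)$.
\end{pro}

\begin{proof}
Take $b=0$ and write $\cO:=\cO_0(X)$. Suppose that $\fp$ contains an $n$-system $P$, and put $\cO':=\cO_0(X')\subset\cO$. Since $P_j$ is monic, one of its derivatives $G_j^0$ in $z_j$, possibly of order zero, satisfies $G_j^0\in\fp$ and $\partial_{z_j}G_j^0\notin\fp$. The matrix $(\partial_{z_i}G_j^0)$ is diagonal, so $\rk\fp\geq n$. By successive divisions, each element of $\cO$ is congruent modulo $(P_1,\dots,P_n)$ to an element of $\cO'[z]$ of bounded degree. Hence $\cO/\fp$ is a finite $\cO'$-module, and $\fp$ is generated by $\fp\cap\cO'[z]$. We distinguish two cases.

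{\it Case 1: $\fp\cap\cO'$ contains some $g\neq0$.} Choose $v\in X'$ such that $z\mapsto g(zv)$ is not the zero germ, and write $X'=\R v\oplus X''$. By Theorem A, $\cO/\fp$ is finite over $\cO_0(X'')$. The $n+1$ coordinates of $V\oplus\R v$ are then integral over that ring modulo $\fp$, so $\fp$ contains an $(n+1)$-system along $V\oplus\R v$. Suppose that $s$ is as in (i) and $V\subset\ker s$. Then $s\in\cO'$. Dividing $g$ by the largest possible power of $s$ leaves it in $\fp$ and makes it nonzero on $X'\cap\ker s$. We may therefore take $v\in\ker s$.

{\it Case 2: $\fp\cap\cO'=\{0\}$.} Let $K$ be the field of fractions of $\cO'$. Then $\fp\cap\cO'[z]$ generates a prime ideal $\fm$ of $K[z]$, and the localization $K[z]_\fm$ is contained in $\cO_\fp$. Since $K[z]/(P_1,\dots,P_n)$ is finite-dimensional over $K$, the ideal $\fm$ is maximal and
\begin{equation}\label{nil}
\fm^\nu\subset(P_1,\dots,P_n)K[z]_\fm\quad\text{for some }\nu.
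\end{equation}
As $\partial_{z_j}G_j^0\notin\fm$, the polynomial $G_j^0$ is an irreducible polynomial $q_j\in K[z_j]$ times a unit of $K[z]_\fm$. The ring $K[z]/(q_1,\dots,q_n)$ is a tensor product of finite separable extensions of $K$, hence a product of fields. Thus $G^0$ generates $\fm K[z]_\fm$, and consequently it generates $\fp\cO_\fp$. Differentiating a relation $ug=\sum_ja_jG_j^0$ with $g\in\fp$ and $u\notin\fp$ gives
\begin{equation}\label{diff}
u\,\partial_vg\equiv\sum_ja_j\,\partial_vG_j^0\pmod\fp\quad\text{for all } v\in X.
\end{equation}
It follows that $\rk\fp=n$.

To prove (i), start from the empty system and apply Case 1 as long as possible. The process can stop only in Case 2, and then the length of the system is $\rk\fp$.

In (ii), Case 1 is excluded for $P$ because $\rk\fp=n$. The assertion about $P$ follows from \eqref{nil}. Write $uG=AG^0$ with $u\notin\fp$ and a square matrix $A$ over $\cO$. By \eqref{diff}, $\det A\notin\fp$. So $G$ also generates $\fp\cO_\fp$.
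\end{proof}

The prime ideals that we meet record the equations satisfied along a way of approaching $b$.

\medskip
\noindent{\bf Definition 3.2.} {\it An approach to $b\in X$ is a family $\xi=(\xi_i)_{i\in I}$ in $X$, together with an ultrafilter on $I$ along which $\xi_i\to b$. The words ``for almost all $i$'' refer to this ultrafilter. We write $\rk\xi$ for the rank of the prime ideal
$$
\fp(\xi):=\{g\in\cO_b(X):\ g(\xi_i)=0\ \text{for almost all } i\}.
$$
For a bounded family $w=(w_i)_{i\in I}$ in $\R^\ell$, $\ell\geq0$, the approach $(\xi,w)$ in $X\times\R^\ell$ is an extension of $\xi$. The excess of $\xi$ is
$$
\ex\xi:=\sup\{\rk(\xi,w)-\ell\}\geq\rk\xi,
$$
the supremum being over all extensions. We call $\xi$ complete if $\ex\xi=\rk\xi<\infty$.}
\medskip

Let $\rk\xi=n<\infty$ and let $G$ be a defining system of $\fp(\xi)$. For almost all $i$ the derivative $DG(\xi_i)$ is onto, so the germ of $\{G=0\}$ at $\xi_i$ is the germ of a submanifold of codimension $n$. We denote it by $M_i(\xi)$. Proposition \ref{algebra}(ii) has the following two consequences.

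\smallskip
(M1) Each $g\in\fp(\xi)$ vanishes on $M_i(\xi)$ for almost all $i$. In particular, two defining systems give the same germs for almost all $i$.

(M2) If $P$ is an $n$-system in $\fp(\xi)$, then the germ of $\{P=0\}$ at $\xi_i$ is $M_i(\xi)$ for almost all $i$.
\smallskip

A {\it Weierstrass set of codimension $n$ along $V$} is a set
\begin{equation}\label{wset}
Y=\{(z,x'):\ \|x'-b'\|\leq\rho,\ \ P_j(z_j;x')=0\ \text{for }1\leq j\leq n\},
\end{equation}
where $P$ is an $n$-system along $V$ whose coefficients are analytic on $B(b',2\rho)$ and are bounded there together with each of their derivatives. Such a set is closed and bounded. By Proposition \ref{algebra}(i), every approach lying in $Y$ has rank at least $n$, whatever its limit.

\begin{pro}\label{cover}
Let $\Sigma\subset X$, let $C\subset X$ be compact, and suppose that every approach in $\Sigma$ to a point of $C$ has excess at least $c$. Then there are a neighborhood $N$ of $C$ and finitely many Weierstrass sets $Y_a\subset X\times\R^{\ell_a}$, of codimension $c+\ell_a$, whose projections to $X$ cover $\Sigma\cap N$. If $s\in X^*$ vanishes on $C$ and nowhere on $\Sigma$, each $Y_a$ can be taken along a subspace of $\ker s\times\R^{\ell_a}$.
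\end{pro}

\begin{proof}
Suppose not. Then the sets obtained from some $\Sigma\cap N$ by removing finitely many such projections are nonempty and form a filter base. Take an ultrafilter on $\Sigma$ containing them. Since $C$ is compact, it converges to a point of $C$, so the inclusion of $\Sigma$ in $X$ is an approach $\xi$. Some extension satisfies $\rk(\xi,w)\geq c+\ell$. By Proposition \ref{algebra}(i), almost all $(\xi_i,w_i)$ lie in one Weierstrass set of the required kind. Its projection and the complement of its projection then both belong to the ultrafilter, which is impossible.
\end{proof}

The next proposition says that, over a complete approach, any finite system of analytic equations that can be solved at $\xi_i$ can also be solved at the nearby points of $M_i(\xi)$.

\begin{pro}\label{lift}
Let $\xi$ be complete and let $(\xi,w)$ be an extension. For almost all $i$, the projection to $X$ maps $M_i(\xi,w)$ into $M_i(\xi)$ and is a submersion of these manifolds at $(\xi_i,w_i)$.
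\end{pro}

\begin{proof}
Let $r:=\rk\xi$ and fix the number $\ell$ of added variables. Every such extension has rank at most $r+\ell$, so $M_i(\xi,w)$ is defined. It projects into $M_i(\xi)$ by (M1). Let $c(w)$ be the codimension in $X$ of the projection of its tangent space at $(\xi_i,w_i)$. This number is the same for almost all $i$, and $c(w)\geq r$. We must prove equality.

Suppose that $c(w)>r$ for some $w$. Among all such families in $\R^\ell$ choose one for which $n:=\rk(\xi,w)$ is largest. Let $(b,w_0)$ be the limit of $(\xi,w)$, let $G$ be a defining system, and let $\mu$ be the rank of $D_wG(\xi_i,w_i)$ for almost all $i$. Since $DG$ is onto at these points,
\begin{equation}\label{count}
c(w)=n-\mu.
\end{equation}
In particular $\mu<n-r\leq\ell$.

The minors of order $\mu+1$ of $D_wG$ belong to $\fp(\xi,w)$. Let $J\notin\fp(\xi,w)$ be the product of a minor of order $n$ of $DG$, a minor of order $\mu$ of $D_wG$, and the multipliers $u$ that Proposition \ref{algebra}(ii) gives for the minors of order $\mu+1$. In a fixed neighborhood $U\times B(w_0,2\eta)$ of $(b,w_0)$, the set $N:=\{G=0,\ J\neq0\}$ is then a manifold of codimension $n$ on which $D_wG$ has rank exactly $\mu$. The derivative of the projection $N\to X$ has kernel of dimension $\ell-\mu$ and range of codimension $n-\mu$ at every point. By the rank theorem, the fibers of this projection are manifolds of dimension $\ell-\mu\geq1$, with tangent spaces $\ker D_wG$.

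Let $y^1,\dots,y^\ell$ be the coordinates of $y\in\R^\ell$, and put
$$
\kappa(x,y):=J(x,y)^2(\eta^2-|y-w_0|^2),\qquad K_i:=\{y:\ |y-w_0|\leq\eta,\ G(\xi_i,y)=0\}.
$$
For almost all $i$, the compact set $K_i$ contains $w_i$ and $\kappa(\xi_i,w_i)>0$. Let $w_i'$ maximize $(\kappa(\xi_i,y),y^1,\dots,y^\ell)$ over $K_i$ in the lexicographic order. Then $\kappa(\xi_i,w_i')>0$, so $(\xi_i,w_i')\in N$ and $K_i$ coincides near $w_i'$ with a fiber of $N$. It follows that $\rk(\xi,w')\geq n$. By (M1), $M_i(\xi,w')\subset N$, which gives $c(w')\geq n-\mu>r$. By the choice of $w$ we have $\rk(\xi,w')=n$. Hence $M_i(\xi,w')$ is the germ of $N$.

Let $g$ be one of $\kappa,y^1,\dots,y^\ell$, and suppose that $w_i'$ is a critical point of $g(\xi_i,\cdot)$ on $K_i$ for almost all $i$. Then the minors of order $\mu+1$ of $D_w(G,g)$ belong to $\fp(\xi,w')$. By (M1) they vanish on $N$ near $(\xi_i,w_i')$, so $g(\xi_i,\cdot)$ is constant on $K_i$ near $w_i'$. This applies first to $\kappa$. Once $\kappa$ is locally constant, $w_i'$ is a local maximizer of $y^1$ on $K_i$, so the argument applies to $y^1$, then to $y^2$, and so on. Thus $w_i'$ is isolated in $K_i$, which contradicts $\ell-\mu\geq1$.
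\end{proof}

We can now handle arbitrary quantifiers. The proof uses the finiteness of each fiber separately and needs no bound on its cardinality.

\begin{them}\label{constant}
Let $S\subset X$ be subanalytic at $b$, and let $\xi$ be a complete approach to $b$. For almost all $i$, the germ $M_i(\xi)$ is contained in $S$ or disjoint from $S$. In particular, every approach to $b$ lying in $\bd S$ has excess at least $1$.
\end{them}

\begin{proof}
An approach of excess $0$ is complete of rank $0$, and $M_i(\xi)$ is then the germ of $X$. So the last assertion follows from the first. We prove the first, for all Banach spaces at once, by induction on the number $k$ of quantifiers in \eqref{formula}.

If $k=0$, membership in $S$ depends on the signs of finitely many analytic functions $g$. Either $g\in\fp(\xi)$ and (M1) applies, or $g(\xi_i)\neq0$ for almost all $i$. In both cases the sign of $g$ is constant on $M_i(\xi)$.

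Let $k\geq1$. Passing to the complement if necessary, assume $Q_1=\exists$. On a small open neighborhood $U$ of $b$, the set $S$ is the projection of a set $S'\subset U\times[-1,1]$ that is subanalytic, with $k-1$ quantifiers, at every point of $\{b\}\times\R$. Let $r:=\rk\xi$, let $G$ be a defining system with Jacobian minor $J\notin\fp(\xi)$, and put $M:=\{x\in U:G(x)=0,\ J(x)\neq0\}$. Let $W\subset M\times[-1,1]$ be the boundary of $S'\cap(M\times\R)$ relative to $M\times\R$.

Every approach in $W$ to a point of $\{b\}\times[-1,1]$ has rank at least $r$. If its excess were $r$, it would be complete with defining system $G$, and the induction hypothesis would contradict the definition of $W$. By Proposition \ref{cover}, the part of $W$ over a neighborhood of $b$ is therefore covered by the projections of finitely many Weierstrass sets
$$
Y_a\subset X\times\R\times\R^{\ell_a}\quad\text{of codimension } r+1+\ell_a.
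$$
Let $Z_a\supset Y_a$ be the set defined by the same equations over the open ball of twice the radius. We claim that the following statements hold for almost all $i$.

\smallskip
(a) Near each point $(\xi_i,t,w)$ of any $Y_a$, the set $Z_a$ is the graph of a continuous mapping $(\tau,\omega)$, with values in $\R\times\R^{\ell_a}$, defined on a neighborhood of $\xi_i$ in $M$.

(b) For each such mapping, whether $(x,\tau(x))\in S'$ does not depend on $x\in M$ near $\xi_i$.

(c) If two such functions $\tau$ agree at $\xi_i$, they agree near $\xi_i$.
\smallskip

Suppose that (a) or (b) fails for almost all $i$, and choose a point $(\xi_i,t_i,w_i)$ at which it fails. We may assume that the index $a$ does not depend on $i$. Since $Y_a$ is bounded, $(\xi,t,w)$ is an extension of $\xi$, and its rank is at least $r+1+\ell_a$. Completeness of $\xi$ gives $\ex(\xi,t,w)\leq r+1+\ell_a$. So $(\xi,t,w)$ is complete, with rank exactly $r+1+\ell_a$. By (M2), $M_i(\xi,t,w)$ is the germ of $Z_a$. Its projection to $M$ is a submersion by Proposition \ref{lift}. By the count \eqref{count} the derivative of this projection is also injective, so the projection is a local diffeomorphism. Thus (a) holds at almost all the chosen points. So does (b), by the induction hypothesis applied to $S'\times\R^{\ell_a}$. This is a contradiction.

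Suppose that (c) fails for almost all $i$, at points $(\xi_i,t_i,w_i)\in Y_a$ and $(\xi_i,t_i,\tilde w_i)\in Y_{\tilde a}$ with functions $\tau$ and $\tilde\tau$. Again $a$ and $\tilde a$ may be taken fixed. By (M1), the equations of both $Z_a$ and $Z_{\tilde a}$ hold on $M_i(\xi,t,w,\tilde w)$. By Proposition \ref{lift}, the projection of this manifold to $M$ has a continuous local section through $(\xi_i,t_i,w_i,\tilde w_i)$. By (a), the $t$-component of that section equals both $\tau$ and $\tilde\tau$ near $\xi_i$. This contradiction proves the claim.

Fix $i$ satisfying (a)--(c), with $\xi_i\in M$ close to $b$. The fiber of each $Y_a$ over $\xi_i$ is compact, and it is discrete by (a), so it is finite. Since $Y_a$ is closed and bounded and $(t,w)$ is finite-dimensional, every point of $Y_a$ over a point of $M$ sufficiently close to $\xi_i$ lies on one of the finitely many graphs in (a). By (b) and (c), there are a connected open neighborhood $M_0$ of $\xi_i$ in $M$ and continuous functions $\tau_1<\dots<\tau_l$ on $M_0$, with $l\geq0$, whose graphs cover $W\cap(M_0\times\R)$ and are each contained in $S'$ or disjoint from it. The $l+1$ open bands into which these graphs divide $M_0\times\R$ are connected and miss $W$. So each band is also contained in $S'$ or disjoint from it. All graphs and bands project onto $M_0$. Hence $S\cap M_0$ is $M_0$ or is empty.
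\end{proof}

The following theorem is the main result of this section. Its point is that the subspace and the constants do not depend on $x$. For a finite-dimensional space $E$, let $\lambda_E$ denote Lebesgue outer measure on $E$.

\begin{them}\label{measure}
Let $C\subset X$ be compact, and let $\Sigma\subset\R\times X$ be subanalytic at every point of $\{0\}\times C$. There are a neighborhood $U$ of $C$, a finite-dimensional subspace $E\subset X$ and constants $K,\alpha,\delta>0$ such that
$$
\lambda_E\big\{e\in E:\ x+e\in U\ \text{and}\ (s,x+e)\in\bd\Sigma\ \text{for some } s\in(0,\sigma]\big\}\leq K\sigma^\alpha
$$
for all $x\in X$ and $\sigma\in(0,\delta)$. One can require $E$ to be any sufficiently large finite-dimensional subspace.
\end{them}

\begin{proof}
By Theorem \ref{constant}, Proposition \ref{cover} applies to $\bd\Sigma\cap\{s>0\}$, with $c=1$ and the functional $s$. We obtain $U$, $\delta\in(0,1)$ and finitely many Weierstrass sets $Y\subset\R\times X\times\R^\ell$ whose projections cover $\bd\Sigma\cap((0,\delta)\times U)$. Each $Y$ has codimension $n=1+\ell$ and is along a subspace $V$ of $\{0\}\times X\times\R^\ell$. Let $E$ be any finite-dimensional subspace such that $V\subset\{0\}\times E\times\R^\ell$ for each of them, and put $d:=\dim E-1$.

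It suffices to treat one $Y$, written as in \eqref{wset}. Let $\nu$ be the largest degree of the $P_j$, and put $m:=2\nu(d+1)$. Below, $K$ denotes various constants independent of $x$ and $\sigma$. The affine space $L:=\{0\}\times(x+E)\times\R^\ell$ is invariant under translation by $V$. In the coordinates of \eqref{wset} it therefore has the form $\R^n\times L'$, where $L'$ is affine of dimension $d$.

Let $(s,x+e,w)\in Y$ with $0<s\leq\sigma$, and let $(z,y)\in\R^n\times L'$ be the coordinates of $(0,x+e,w)$. This point is within $K\sigma$ of $Y$. After decreasing $\delta$ we get
$$
|z|\leq K,\qquad\|y-b'\|\leq\tfrac32\rho,\qquad|P_j(z_j;y)|\leq K\sigma\quad(1\leq j\leq n).
$$
Cover the convex set $D:=\{y\in L':\|y-b'\|\leq\frac32\rho\}$ by at most $K\sigma^{-d/m}$ balls of radius $\sigma^{1/m}$ centered in $D$. For each ball, replace the coefficients of $P_j$, restricted to $L'$, by their Taylor polynomials of degree $m-1$ at the center. The resulting monic polynomials $\widetilde P_j$ satisfy $|\widetilde P_j(z_j;y)|\leq K\sigma$ when $y$ lies in that ball. Put $\varepsilon:=\sigma^{1/\nu}$. Then $z_j$ is within $K\varepsilon$ of a complex root of $\widetilde P_j(\cdot\,;y)$, and hence within $K\varepsilon$ of its real part.

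The set of $(z,y)\in\R^n\times L'$ such that each $z_j$ is the real part of a root of $\widetilde P_j(\cdot\,;y)$ is semialgebraic of dimension at most $d$. By the Tarski--Seidenberg theorem, the number and degrees of the polynomials describing it are bounded independently of $x$, $\sigma$ and the ball. By Theorem B, all the points $(0,x+e,w)$ under consideration can thus be covered by $K\sigma^{-d/m}\varepsilon^{-d}$ balls of radius $K\varepsilon$. Their components $e$ lie in a space of dimension $d+1$, so they form a set of outer measure at most
$$
K\sigma^{-d/m}\varepsilon^{-d}\varepsilon^{d+1}=K\sigma^{1/\nu-d/m}\leq K\sigma^{1/(2\nu)}.
$$
Summing over the finitely many sets $Y$ gives the estimate.
\end{proof}

As a first consequence, curve selection survives for sets that are thick at small scales.

\begin{coro}
Let $S\subset X$ be subanalytic at $0$. Suppose that $S\supset B(x_k,c\|x_k\|)$ for some $c\in(0,1)$ and some sequence $0\neq x_k\to0$. Then $S$ contains a segment $\{sh:0<s\leq\sigma\}$ with $h\neq0$ and $\sigma>0$.
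\end{coro}

\begin{proof}
Apply Theorem \ref{measure} to $\Sigma:=\{(s,h):sh\in S\}$ and $C:=\{0\}$. Choose $\eta>0$ with $B(0,2\eta)\subset U$, then $\sigma<\delta$ with $K\sigma^\alpha<\lambda_E(E\cap B(0,c\eta))$, and then $k$ with $s_k:=\|x_k\|/\eta\leq\sigma$. There is $h\in B(x_k/s_k,c\eta)$ such that $(0,\sigma]\times\{h\}$ misses $\bd\Sigma$. This connected set contains the point $(s_k,h)$ of $\Sigma$, so it lies in $\Sigma$.
\end{proof}

\section{Second-order derivatives of subanalytic functions}

In this section we apply Theorem \ref{measure} to difference quotients. We begin with an expansion of arbitrary order in a Banach space.

\begin{them}\label{expansion}
Let $g$ be a real function defined near $0\in X$ and subanalytic at $0$, with $g(0)=0$. Let $m\geq1$ be an integer and $L>0$, and suppose that $g$ is Lipschitz with constant $Lr^{m-1}$ on $B(0,r)$ for all small $r>0$. Then $q(h):=\lim_{s\downarrow0}g(sh)/s^m$ exists for every $h\in X$. The function $q$ is positively homogeneous of degree $m$ and Lipschitz on bounded sets, and there is $\theta>0$ such that
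$$
g(h)=q(h)+O(\|h\|^{m+\theta})\quad\text{as } h\to0.
$$
\end{them}

\begin{proof}
For small $s>0$ and $\|h\|<1$ put $\varphi(s,h):=g(sh)/s^m$. This function is continuous in $s$ and $L$-Lipschitz in $h$, and $|\varphi(s,h)|\leq L\|h\|$. Near $\{0\}\times\{0\}\times\R$, its graph is
$$
\Sigma=\{(s,h,y):\ s>0,\ (sh,s^my)\in{\rm gph}\,g\}.
$$
The analytic mapping $(s,h,y)\mapsto(sh,s^my)$ sends every point $(0,0,y)$ to $(0,0)$, so $\Sigma$ is subanalytic at these points. A graph has empty interior, and thus $\Sigma\subset\bd\Sigma$.

Apply Theorem \ref{measure} in the space $X\times\R$, with $C:=\{0\}\times[-L,L]$ and with $E$ of the form $E_0\times\R$. Choose $\eta\in(0,\frac12)$ such that $B(0,2\eta)\times[-L,L]\subset U$. Let $\|h\|\leq\eta$, let $s,s'\in(0,\sigma]$ with $\sigma$ small, and suppose that
$$
\omega:=\varphi(s',h)-\varphi(s,h)>0.
$$
Note that $\omega\leq2L\eta$. Take any $u\in E_0$ with $\|u\|\leq\omega/(4L)$ and any $y$ in the middle half of $[\varphi(s,h),\varphi(s',h)]$. Then $(h+u,y)\in U$ and
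$$
\varphi(s,h+u)\leq y\leq\varphi(s',h+u).
$$
By the intermediate value theorem, $(s'',h+u,y)\in\Sigma$ for some $s''\in(0,\sigma]$. The pairs $(u,y)$ just described fill a subset of $E$ whose measure is a fixed positive multiple of $\omega^{\dim E}$. Theorem \ref{measure}, used at $x=(h,0)$, gives $\omega\leq K'\sigma^\theta$, where $\theta:=\alpha/\dim E$ and $K'$ does not depend on $h$ or $\sigma$.

Thus $q(h)$ exists and $|\varphi(s,h)-q(h)|\leq K's^\theta$ for $\|h\|\leq\eta$ and small $s$. By rescaling, $q$ exists everywhere and has the stated homogeneity and Lipschitz properties. For small $x\neq0$, the choice $s=\|x\|/\eta$ and $h=x/s$ gives $|g(x)-q(x)|\leq K'(\|x\|/\eta)^{m+\theta}$.
\end{proof}

The case $m=1$ is already of interest.

\begin{coro}
Let $f$ be Lipschitz near a point $\bar x$ of a Banach space and subanalytic at $\bar x$. Then the one-sided directional derivatives $f'(\bar x;h)$ exist, and for some $\theta>0$
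$$
f(\bar x+h)=f(\bar x)+f'(\bar x;h)+O(\|h\|^{1+\theta}).
$$
In particular, if $f$ is G\^ateaux differentiable at $\bar x$, it is Fr\'echet differentiable there.
\end{coro}

For $m=2$, the Lipschitz hypothesis is supplied by paraconcavity. The next proposition collects standard consequences of concavity and does not use subanalyticity.

\begin{pro}\label{para}
Let $f$ be continuous and paraconcave around $\bar x\in H$, let $p\in\partial_pf(\bar x)$, and put $g(h):=f(\bar x+h)-f(\bar x)-\langle p,h\rangle$. There are $L,c>0$ with the following properties.

{\rm (i)} $g$ is Lipschitz with constant $Lr$ on $B(0,r)$ for all small $r>0$.

{\rm (ii)} For all small $h,k\in H$ and all $v\in\partial f(\bar x+h)$, one has $\|v-p\|\leq L\|h\|$ and
\begin{equation}\label{upper}
g(h+k)\leq g(h)+\langle v-p,k\rangle+c\|k\|^2.
\end{equation}

{\rm (iii)} $D_M^2f(\bar x,p)(h)\neq\emptyset$ for every $h\in H$.
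\end{pro}

\begin{proof}
(i) Choose $c$ such that $u:=c\|\cdot\|^2-g$ is convex near $0$. Since $p\in\partial_pf(\bar x)$, we have $u(h)\leq c_1\|h\|^2$ near $0$ for some $c_1$. By convexity, $u(h)\geq-u(-h)\geq-c_1\|h\|^2$. Thus $|u|\leq4c_1r^2$ on $B(0,2r)$, and so the convex function $u$ is Lipschitz with constant $8c_1r$ on $B(0,r)$. Take $L:=8c_1+2c$.

(ii) The bound on $v-p$ follows from (i). If $v\in\partial_pf(\bar x+h)$, then $u$ is touched from above at $h$ by a quadratic function with gradient $2ch-(v-p)$. The continuous convex function $u$ has a subgradient at $h$, which must equal this vector. The subgradient inequality is \eqref{upper}. It passes to weak limits, and so holds for $v\in\partial f(\bar x+h)$.

(iii) Let $t_n\downarrow0$. By density there are $h_n\to h$ and $v_n\in\partial_pf(\bar x+t_nh_n)$. By (ii) the sequence $(v_n-p)/t_n$ is bounded, so it has a weakly convergent subsequence.
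\end{proof}

\begin{them}\label{second}
Let $f$ be continuous and paraconcave around $\bar x\in H$ and subanalytic at $\bar x$, and let $p\in\partial_pf(\bar x)$. Then $f_-''(\bar x,p,\cdot)$ is finite and Lipschitz on bounded sets, and there is $\theta>0$ such that, as $h\to0$,
\begin{gather}
f(\bar x+h)=f(\bar x)+\langle p,h\rangle+\tfrac12f_-''(\bar x,p,h)+O(\|h\|^{2+\theta}),\label{taylor}\\
\sup_{v\in\partial f(\bar x+h)}\big|\langle v-p,h\rangle-f_-''(\bar x,p,h)\big|=O(\|h\|^{2+\theta/2}).\label{euler}
\end{gather}
Moreover, for every $h\in H$ the set $D_M^2f(\bar x,p)(h)$ is nonempty, and
\begin{gather}
\langle z,h\rangle=f_-''(\bar x,p,h)\quad\text{for all } z\in D_M^2f(\bar x,p)(h),\label{graphical}\\
f_-''(\bar x,p,-h)\leq\langle z,h\rangle\leq f_-''(\bar x,p,h)\quad\text{for all } z\in\partial_M^2f(\bar x,p)(h).\label{sandwich}
\end{gather}
\end{them}

\begin{proof}
The function $g$ of Proposition \ref{para} satisfies the hypotheses of Theorem \ref{expansion} with $m=2$. Its quotients converge to $q$ uniformly on bounded sets, and $q$ is continuous. Hence $f_-''(\bar x,p,\cdot)=2q$, and \eqref{taylor} holds.

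Let $h\neq0$ be small, $v\in\partial f(\bar x+h)$ and $0<\tau\leq1$. Using \eqref{upper} with $k=\pm\tau h$, together with \eqref{taylor}, we obtain
$$
(\pm2\tau+\tau^2)q(h)\leq\pm\tau\langle v-p,h\rangle+c\tau^2\|h\|^2+O(\|h\|^{2+\theta}).
$$
Therefore $|\langle v-p,h\rangle-2q(h)|\leq K(\tau\|h\|^2+\tau^{-1}\|h\|^{2+\theta})$ for a constant $K$. The choice $\tau=\|h\|^{\theta/2}$ gives \eqref{euler}.

Nonemptiness is Proposition \ref{para}(iii). If $t_n,h_n,z_n$ are as in the definition of $z\in D_M^2f(\bar x,p)(h)$, then \eqref{euler} gives $\langle z_n,h_n\rangle-2q(h_n)\to0$. Since $h_n\to h$ in norm and $z_n\stackrel{w}\longrightarrow z$, this proves \eqref{graphical}. Finally, take $y=h$ and $y=-h$ in \eqref{polar} and apply \eqref{graphical}. The two resulting inequalities are \eqref{sandwich}.
\end{proof}

\section{Applications to strict local minimizers of order two}

We now turn to optimality. The three conditions below are those of \cite[Definition 4.2]{WY}.

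\medskip
\noindent{\bf Definition 5.1.} {\it The point $\bar x$ is a strict local minimizer of order two for $f$ if there is $\beta>0$ such that
\begin{equation}\label{growth}
f(x)\geq f(\bar x)+\tfrac\beta2\|x-\bar x\|^2\quad\text{for all } x \text{ near } \bar x.
\end{equation}
We say that $f$ satisfies the condition of the first, second or third kind at $\bar x$ if $0\in\partial_pf(\bar x)$ and there is $\beta>0$ such that, respectively,

{\rm (1)} $f_-''(\bar x,0,h)\geq\beta$ for all $h\in S_H$;

{\rm (2)} whenever $h\in S_H$ and $D_M^2f(\bar x,0)(h)$ is nonempty, some $z$ in this set satisfies $\langle z,h\rangle\geq\beta$;

{\rm (3)} $\langle z,h\rangle\geq\beta$ for all $h\in S_H$ and all $z\in\partial_M^2f(\bar x,0)(h)$.}
\medskip

The finite-dimensional model is the following known result (cf. \cite{St} and \cite[Theorem 13.24]{RW}).

\medskip
\noindent{\bf Theorem C.} {\it A lower semicontinuous function on $\R^n$, finite at $\bar x$, has a strict local minimizer of order two at $\bar x$ if and only if it satisfies the condition of the first kind there.}
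\medskip

By \cite[Example 5.1]{WY}, this fails in $l^2$. The next example builds on the idea of that one. It shows that the failure persists for optimal value functions with $C^\infty$ data, and under all the hypotheses of \cite[Theorems 4.3 and 5.2]{WY}.

\medskip
\noindent{\bf Example 5.1.} Let $S\subset H$ be a compact set having $0$ as a nonisolated point, and such that $a/\|a\|\stackrel{w}\longrightarrow0$ as $a\to0$ in $S\setminus\{0\}$. Put
$$
f(x):=\min_{a\in S}\|x-a\|^2.
$$
Then $f$ is continuous, $f-\|\cdot\|^2$ is concave, and $0\in\partial_pf(0)$. Let $t_n\downarrow0$ and $h_n\stackrel{w}\longrightarrow h$, and let $a_n\in S$ be nearest to $t_nh_n$. Since $\|a_n\|\leq2t_n\|h_n\|$, we have $a_n/t_n\stackrel{w}\longrightarrow0$. Hence
$$
\liminf_{n\to\infty}\frac{f(t_nh_n)}{t_n^2}=\liminf_{n\to\infty}\Big\|h_n-\frac{a_n}{t_n}\Big\|^2\geq\|h\|^2.
$$
As $f\leq\|\cdot\|^2$, the function $f$ is twice epi-differentiable at $0$ in the sense of Mosco, with $f_-''(0,0,h)=2\|h\|^2$. The only possible proximal subgradient at $t_nh_n$ is $2(t_nh_n-a_n)$. With Proposition \ref{para}(iii) and \eqref{polar}, this gives
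$$
D_M^2f(0,0)(h)=\partial_M^2f(0,0)(h)=\{2h\}\quad\text{for all } h\in H.
$$
So all three conditions hold. The mixed normal cone of \cite{WY} is here the closed subspace $\{(2h,-h):h\in H\}$, so the qualification conditions of that paper hold as well. However, $f$ vanishes on $S$, and $0$ is not a strict local minimizer.

Two choices of $S$ are instructive. In $H=L^2(\R)$, take a smooth compactly supported $\psi$ of norm one, and put $\gamma(t):=e^{-1/t^2}\psi(\cdot-1/t)$, $\gamma(0):=0$ and $S:=\gamma([-1,1])$. Then $f(x)=\min_{|t|\leq1}\|x-\gamma(t)\|^2$ is as in Example 2.1, but with $C^\infty$ data. In $H=l^2$, take for $S$ the zero set of \eqref{quartic}. Then $f$ is defined by polynomials and quantifiers over the unit ball of $H$, so such quantifiers cannot be admitted in Definition 2.1.
\medskip

For subanalytic functions the gap disappears. This is our main result on optimality.

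\begin{them}\label{main}
Let $f$ be continuous and paraconcave around $\bar x\in H$ and subanalytic at $\bar x$. The following statements are equivalent.

{\rm (i)} $\bar x$ is a strict local minimizer of order two for $f$.

{\rm (ii)} There is $\beta>0$ such that, for each $h\in S_H$,
$$
\liminf_{t\downarrow0}\frac{f(\bar x+th)-f(\bar x)}{\frac12t^2}\geq\beta.
$$

{\rm (iii)} $f$ satisfies the condition of the first kind at $\bar x$.

{\rm (iv)} $f$ satisfies the condition of the second kind at $\bar x$.

{\rm (v)} $\bar x$ is a local minimizer of $f$, and there is $\kappa>0$ such that $\|v\|\geq\kappa\|x-\bar x\|$ for all $x$ near $\bar x$ and all $v\in\partial f(x)$.

When they hold, the supremum of the constants $\beta$ in \eqref{growth} is $\inf_{h\in S_H}f_-''(\bar x,0,h)$, and $f$ satisfies the condition of the third kind at $\bar x$. Conversely, the condition of the third kind implies {\rm (i)--(v)} if ${\rm dom}\,\partial_M^2f(\bar x,0)$ is dense in $H$.
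\end{them}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is clear.

(ii)$\Rightarrow$(iii): We first obtain $0\in\partial_pf(\bar x)$ by a Baire category argument of the kind used in \cite{BN}. Choose $c$ and a closed ball $D$ about $0$ on which $u(h):=c\|h\|^2-f(\bar x+h)+f(\bar x)$ is convex and continuous. The sets
$$
A_n:=\{h\in D:\ u(th)\leq nt^2\ \text{for all } t\in(0,1/n]\}
$$
are closed, convex and increasing, and they cover $D$ by (ii). One of them has an interior point $h_0$, and a later one also contains $-h_0$. So some $A_n$ contains a closed ball of radius $\varepsilon>0$ about $0$. Then $u(h)\leq n\varepsilon^{-2}\|h\|^2$ for $\|h\|\leq\varepsilon/n$, which gives $0\in\partial_pf(\bar x)$. By \eqref{taylor}, the lower limit in (ii) equals $f_-''(\bar x,0,h)$.

(iii)$\Rightarrow$(i): This follows from \eqref{taylor} and homogeneity, as does the formula for the supremum of the constants $\beta$.

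(iii)$\Leftrightarrow$(iv): The sets $D_M^2f(\bar x,0)(h)$ are nonempty, and \eqref{graphical} applies.

(iii)$\Rightarrow$(v): By (i), $\bar x$ is a local minimizer. By \eqref{euler}, $\|v\|\|h\|\geq\langle v,h\rangle\geq\frac\beta2\|h\|^2$ for all small $h$ and all $v\in\partial f(\bar x+h)$.

(v)$\Rightarrow$(i): This implication is known in greater generality \cite{DMN}, and we include the short argument. If (i) fails, there are $x_k\to\bar x$ and $\varepsilon_k\downarrow0$ with $r_k:=\|x_k-\bar x\|>0$ and $f(x_k)\leq f(\bar x)+\varepsilon_kr_k^2$. Ekeland's variational principle gives $y_k$ with $\|y_k-x_k\|\leq r_k/2$ that locally minimizes $f+2\varepsilon_kr_k\|\cdot-y_k\|$. By the sum rule, some $v_k\in\partial f(y_k)$ satisfies $\|v_k\|\leq2\varepsilon_kr_k\leq4\varepsilon_k\|y_k-\bar x\|$. Since $y_k\neq\bar x$, this contradicts (v).

By the left inequality in \eqref{sandwich}, (iii) implies the condition of the third kind. By the right inequality, that condition gives $f_-''(\bar x,0,h)\geq\beta\|h\|^2$ on the cone ${\rm dom}\,\partial_M^2f(\bar x,0)$. If this cone is dense, (iii) follows by continuity.
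\end{proof}

The characterization by the first kind extends to composite functions that need not be paraconcave, such as finite maxima and exact penalty functions.

\begin{coro}
Let $f_1,\dots,f_m$ be continuous and paraconcave around $\bar x\in H$ and subanalytic at $\bar x$, and suppose that each has a proximal subgradient at $\bar x$. Let $\phi:\R^m\to\R$ be locally Lipschitz, and put $f:=\phi(f_1,\dots,f_m)$. Then $\bar x$ is a strict local minimizer of order two for $f$ if and only if $f$ satisfies the condition of the first kind at $\bar x$.
\end{coro}

\begin{proof}
Necessity is clear. Suppose that the condition of the first kind holds but \eqref{growth} fails for every $\beta>0$. Then there are $t_k\downarrow0$ and $h_k\in S_H$ with $f(\bar x+t_kh_k)\leq f(\bar x)+o(t_k^2)$. Let $p_j\in\partial_pf_j(\bar x)$, and define mappings into $\R^m$ by
$$
Ah:=(\langle p_j,h\rangle)_j,\qquad Q(h):=\big((f_j)_-''(\bar x,p_j,h)\big)_j.
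$$
We may assume that $Ah_k\to a$ and $Q(h_k)\to b$. Since $A$ has finite rank, there are $u_k\to0$ with $Au_k=Ah_k-a$. Fix $l$ and put $y_l:=h_l-u_l$, so that $A(y_l+u_k)=Ah_k$ for all $k$. If $L$ is a local Lipschitz constant of $\phi$, then \eqref{taylor} gives
$$
f(\bar x+t_k(y_l+u_k))\leq f(\bar x+t_kh_k)+\tfrac12Lt_k^2\,|Q(y_l+u_k)-Q(h_k)|+o(t_k^2).
$$
Hence $f_-''(\bar x,0,y_l)\leq L|Q(y_l)-b|$. The right side tends to $0$ as $l\to\infty$, because $Q$ is Lipschitz on bounded sets. Since $\|y_l\|\to1$, this contradicts the condition of the first kind.
\end{proof}

The last two examples concern the remaining hypotheses of Theorem \ref{main}.

\medskip
\noindent{\bf Example 5.2.} Paraconcavity cannot be replaced by paraconvexity. On $l^2$ let $Ae_n:=e_n/n$ and $f(x):=\|Ax\|-\|x\|^2$. This function is continuous and paraconvex. It is subanalytic, since its graph is given by $y+\|x\|^2\geq0$ and $(y+\|x\|^2)^2=\|Ax\|^2$. We have $0\in\partial_pf(0)$ and $f_-''(0,0,h)=+\infty$ for all $h\neq0$. But $f(2e_n/n)=-2/n^2$, so $0$ is not a local minimizer.

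\medskip
\noindent{\bf Example 5.3.} The assumption on the domain in the last assertion of Theorem \ref{main} cannot be omitted, even in $\R^2$. Let $\psi(x):=x_1^2x_2^2/\|x\|^2$, with $\psi(0):=0$, and let $f:=\|\cdot\|^2-8\psi$. Then $f$ is semialgebraic with Lipschitz gradient, and $D_M^2f(0,0)(y)=\{\nabla f(y)\}$. Let $z\in\partial_M^2f(0,0)(h)$. Since $\nabla f$ is odd, \eqref{polar} holds with equality, so $\partial_h\psi$ is linear. It vanishes on both axes and is therefore zero. The zero set of $\psi$, which is the union of the axes, is then invariant under translation by $h$, and so $h=0$. Thus the condition of the third kind holds vacuously, although $f(t,t)=-2t^2$.

\section{Conclusions}

For continuous paraconcave subanalytic functions on a Hilbert space, the uniformity over directions required in \cite{WY} holds automatically, with a power rate. The conditions of the first and second kinds are then exact tests for strict local minimizers of order two, and the condition of the third kind is exact when the second-order mixed proximal subdifferential has dense domain. The examples show that these conclusions fail for $C^\infty$ data, for quantifiers over the Hilbert space, and for paraconvex functions. The results of Section 3 and Theorem \ref{expansion} involve neither concavity nor an inner product, so they are available for other questions about analytic problems in Banach spaces that admit no Fredholm reduction.

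\begin{thebibliography}{99}

\bibitem{BM} E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, {\it Publ. Math. Inst. Hautes \'Etudes Sci.} 67 (1988), 5--42.

\bibitem{BDL} J. Bolte, A. Daniilidis and A. S. Lewis, Tame functions are semismooth, {\it Math. Program.} 117 (2009), 5--19.

\bibitem{BS} J. F. Bonnans and A. Shapiro, {\it Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

\bibitem{BN} J. M. Borwein and D. Noll, Second order differentiability of convex functions in Banach spaces, {\it Trans. Amer. Math. Soc.} 342 (1994), 43--81.

\bibitem{CHNT} N. H. Chieu, L. V. Hien, T. T. A. Nghia and H. A. Tuan, Quadratic growth and strong metric subregularity of the subdifferential via subgradient graphical derivative, {\it SIAM J. Optim.} 31 (2021), 545--568.

\bibitem{Ch} R. Chill, On the \L ojasiewicz--Simon gradient inequality, {\it J. Funct. Anal.} 201 (2003), 572--601.

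\bibitem{CW} C. Christof and G. Wachsmuth, No-gap second-order conditions via a directional curvature functional, {\it SIAM J. Optim.} 28 (2018), 2097--2130.

\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, {\it Nonsmooth Analysis and Control Theory}, Springer, New York, 1998.

\bibitem{DE} R. Deville and E. El Haddad, The subdifferential of the sum of two functions in Banach spaces II. Second order case, {\it Bull. Austral. Math. Soc.} 51 (1995), 235--248.

\bibitem{DI} D. Drusvyatskiy and A. D. Ioffe, Quadratic growth and critical point stability of semi-algebraic functions, {\it Math. Program.} 153 (2015), 635--653.

\bibitem{DMN} D. Drusvyatskiy, B. S. Mordukhovich and T. T. A. Nghia, Second-order growth, tilt stability, and metric regularity of the subdifferential, {\it J. Convex Anal.} 21 (2014), 1165--1192.

\bibitem{EW} A. Eberhard and R. Wenczel, Some sufficient optimality conditions in nonsmooth analysis, {\it SIAM J. Optim.} 20 (2009), 251--296.

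\bibitem{Hr} E. Hrushovski, A new strongly minimal set, {\it Ann. Pure Appl. Logic} 62 (1993), 147--166.

\bibitem{Io} A. D. Ioffe, Necessary and sufficient conditions for a local minimum. 3: Second order conditions and augmented duality, {\it SIAM J. Control Optim.} 17 (1979), 266--288.

\bibitem{Ra} J.-P. Ramis, {\it Sous-ensembles analytiques d'une vari\'et\'e banachique complexe}, Springer, Berlin, 1970.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, {\it Variational Analysis}, Springer, Berlin, 1998.

\bibitem{St} M. Studniarski, Necessary and sufficient conditions for isolated local minima of nonsmooth functions, {\it SIAM J. Control Optim.} 24 (1986), 1044--1049.

\bibitem{Wa} Z. Wang, Second-order differentiability of convex functions in infinite dimensions, arXiv:2612.00623 (2026).

\bibitem{WY} Z. Wei and J.-C. Yao, Second-order optimality conditions by generalized derivatives and applications in Hilbert spaces, arXiv:1607.06569 (2016).

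\bibitem{YC} Y. Yomdin and G. Comte, {\it Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834, Springer, Berlin, 2004.

\end{thebibliography}

\end{document}
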